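# On the Price of Substitution in Regular Convex Models, and Its Cost in Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the large deviation limit, one sieve maximum likelihood estimate can, under suitable conditions, be substituted into virtually every function of an infinite-dimensional parameter without loss of local efficiency. We determine how much of this survives at a given sample size and confidence level. Consider i.i.d. observations from a convex model whose Hellinger and chi-square distances are comparable to a norm and whose likelihood ratios satisfy a fourth moment bound. At confidence $1-e^{-x}$, the best substitution estimate loses, for the worst function, a factor of exact order $1+(D_n/x)^{1/2}$ against the minimax estimate of that function. Here $D_n$ is Le Cam's local metric dimension. A sieve maximum likelihood estimate attains this order at all levels simultaneously. The lower bound extends to estimates that are given additional observations. For bounded Hölder densities of smoothness $\gamma\ge1$, with estimates and functions taken on a larger class of bounded densities, order $n^{1+1/(4\gamma)}$ observations are necessary and sufficient for one estimate to match, up to constants and at fixed confidence, every minimax estimate based on $n$ observations.

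**Key words and phrases:** Bahadur efficiency, large deviations, local metric entropy, maximum likelihood estimation, plug-in principle, the method of sieves.

## 1. Introduction

Let $Y_1,Y_2,\ldots$ be independent observations with distribution $P_\theta$, $\theta\in\Theta$. An estimate $U$ of $\theta$ supplies the substitution estimate $g(U)$ of every function $g(\theta)$. Bahadur (1983) observed that one condition on $U$, which makes no reference to $g$, renders all these estimates locally optimal in the large deviation sense of Bahadur (1960). Shen (2001) verified the condition for sieve maximum likelihood estimates (MLEs) in infinite-dimensional models. His conclusion covers smooth and nonsmooth $g$ alike. The size of the model enters only through the requirement that an entropy be $o(n)$, and he points out the contrast with the classical theory, where rates depend on that size.

These results concern error probabilities $e^{-nt}$, with $n\to\infty$ before $t\to0$. They leave three questions open. How small must the error probability be before one estimate can serve all functions? What is lost at larger error probabilities, by the MLE or by any other estimate? How many additional observations would repair the loss?

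For a statistic $T$, a real function $g$ and $x\ge1$, define

$$a(T,g,x)=\inf\Big\{r>0:\ \sup_{\theta\in\Theta}P_\theta(|T-g(\theta)|>r)\le e^{-x}\Big\},\qquad r_n(g,x)=\inf_{T_n}a(T_n,g,x), \tag{1.1}$$

where $T_n$ ranges over all statistics of $n$ observations. Thus $r_n(g,x)$ is the accuracy available to a statistician who is told $g$ in advance. The *price* of a $\Theta$-valued estimate $U$ is

$$\Pi(U;n,x)=\sup_g\frac{a(g(U),g,x)}{r_n(g,x)}, \tag{1.2}$$

the supremum being over bounded nonconstant Borel functions. The supremum is outside the probability, so $U$ need only succeed for one $g$ at a time. If $U$ uses $n$ observations, its price is at least 1.

Theorem 1 shows that, in convex models satisfying two likelihood ratio conditions,

$$\inf_{U_n}\Pi(U_n;n,x)\asymp 1+(D_n/x)^{1/2}, \tag{1.3}$$

with $D_n$ the local metric dimension defined in (2.1). A sieve MLE attains this order. In these models, then, the property found by Bahadur and Shen holds, in minimax form and up to constants, exactly when $x$ is at least of order $D_n$. No other estimate has it earlier.

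Theorem 2 is the underlying lower bound. It requires only a large, separated family of alternatives whose likelihood ratios are nearly uniformly close to 1. It allows the estimate to be any probability measure, computed from more observations than its competitors receive. Theorem 3 gives a converse for bounded densities that are well approximated by a linear sieve. Together they yield the exact order of the cost in observations for Hölder densities of smoothness at least 1 (Example 3).

The failure of particular substitution estimates for nonlinear functions is well known; see Bickel and Ritov (1988) and Koltchinskii and Li (2023). Bickel and Ritov (2003) ask whether a rate-optimal estimate can also be efficient for a given class of functions. The benchmark in (1.2) is that of the competitive analysis of Acharya, Das, Orlitsky and Suresh (2017), who give upper bounds for maximum likelihood.

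The closest lower bound known to us is due to Han (2021). It concerns symmetric Lipschitz functions of a discrete distribution, and estimates that are assumed to be accurate for the sorted distribution. We borrow from him the idea of attaching a different function to each parameter point. Our bounds hold in general models and assume nothing about the estimate. Axelrod, Garg, Han, Sharan and Valiant (2022) study the related problem of enlarging a sample, where the square root of a dimension also appears.

Section 2 treats the price and Section 3 the cost in observations. Section 4 contains examples, and Section 5 the proofs.

## 2. The Price at a Given Sample Size

Let $\Theta$ be a convex subset of a normed linear space, with at least two points, and let $P_\theta$ have density $p_\theta$. Write $H^2(\eta,\theta)=\int(p_\eta^{1/2}-p_\theta^{1/2})^2$ and $\chi^2(\eta,\theta)=\int(p_\eta-p_\theta)^2/p_\theta$. The following conditions are to hold for some $B\ge1$, all $\theta,\eta\in\Theta$ and all $s\in[0,1]$.

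**Condition A1)** $\|\eta-\theta\|^2\le BH^2(\eta,\theta)$ and $\chi^2(\eta,\theta)\le B\|\eta-\theta\|^2$.

**Condition A2)** $E_\theta\,(p_{\theta+s(\eta-\theta)}/p_\theta-1)^4\le Bs^4\|\eta-\theta\|^2$.

The next proposition is a finite-sample form of Bahadur's bound. It is the familiar two-point argument (cf. Donoho and Liu (1991)).

**Proposition 1.** *Under* A1), *for all $g$, $x\ge1$ and $\theta,\eta\in\Theta$,*

$$|g(\eta)-g(\theta)|\le 2r_n(g,x)\big\{1+(20Bn/x)^{1/2}\|\eta-\theta\|\big\}.$$

In particular, the denominator in (1.2) is positive.

Let $M(\varepsilon)$ be the supremum, over $\theta\in\Theta$, of the number of points of $\Theta$ within distance $\varepsilon$ of $\theta$ whose mutual distances exceed $\varepsilon/2$. Contraction towards $\theta$ shows that $M$ is nonincreasing. Define

$$\varepsilon_n=\sup\{\varepsilon>0:\ \log M(\varepsilon)\ge n\varepsilon^2\},\qquad D_n=n\varepsilon_n^2. \tag{2.1}$$

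Since $\Theta$ is bounded by A1) and contains a segment, $0<\varepsilon_n<\infty$. This is the quantity that governs estimation of $\theta$ itself; see Le Cam (1973), Birgé (1983) and Shrotriya and Neykov (2022).

Let $\Theta_n$ be a maximal subset of $\Theta$ with mutual distances exceeding $2\varepsilon_n$. It is finite, as shown in Section 5. Let $\hat\theta_n$ maximize the likelihood over $\Theta_n$.

**Theorem 1.** *Assume* A1) *and* A2). *There are positive constants $c,C,K$, depending only on $B$, such that for all $n\ge1$ and $x\ge1$:*

(i) $\Pi(\hat\theta_n;n,x)\le C\{1+(D_n/x)^{1/2}\}$.

(ii) *Every $\Theta$-valued estimate $U_n$ based on $n$ observations has* $\Pi(U_n;n,x)\ge c\{1+(D_n/x)^{1/2}\}$.

(iii) *If $\lambda\ge1$ and $D_n\ge K\lambda^4$, every $\Theta$-valued estimate $U$ based on at most $\lambda n$ observations has* $\Pi(U;n,x)\ge c\lambda^{-2}(D_n/x)^{1/2}$.

For $x=nt$, the optimal price is of order $1+\varepsilon_n/t^{1/2}$. Its limit superior in $n$ is bounded as $t\to0$ if and only if $D_n=o(n)$. An entropy condition of the kind used by Shen (2001) is therefore necessary for the minimax form of his conclusion.

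The worst function in (1.2) may vary with $n$, but one fixed function already exhibits the loss.

**Corollary 1.** *Assume* A1), A2), $\varepsilon_n\to0$ *and* $D_n\to\infty$. *For every sequence of $\Theta$-valued estimates $U_n$ based on $n$ observations, there is a bounded continuous nonconstant $g$ such that $a(g(U_n),g,1)\ge cD_n^{1/2}r_n(g,1)$ for infinitely many $n$. The constant $c>0$ depends only on $B$.*

## 3. The Cost in Observations

### 3.1. A general lower bound

Convexity is not assumed here. Let $P_0$ be a probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ in $L_2(P_0)$. Let $P_v$, $v\in V$, be finitely many probability measures with $dP_v=(1+f_v)\,dP_0$. Let $h_v$ be functions with $P_0h_v=0$; in simple cases $h_v=f_v$. Fix $B\ge1$, $\lambda\ge1$ and $\sigma,\kappa>0$, and put $D=n\sigma^2$.

**Condition B1)** $\|f_v\|\le\sigma$, $\|h_v\|\le\sigma$, and $\|h_v-h_w\|\ge\sigma/B$ for $v\ne w$.

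**Condition B2)** $|h_v|\le\kappa$ everywhere, and $\|f_v-h_v\|\le\sigma/(200B)$.

**Condition B3)** $\log|V|\ge K\lambda^2D$, $\ \kappa\lambda^2\le1/K$, and $D\ge K$.

An estimate now means any measurable map from samples to probability measures on the sample space. The empirical measure is one example.

**Theorem 2.** *There are positive constants $c,C,K$, depending only on $B$, with the following property. Assume* B1)–B3), *and let $U$ be an estimate based on $N\le\lambda n$ observations. Then there are $u\in V$ and a bounded statistic $S\ge0$ of $n$ observations such that*

$$g(Q)=(D+E_QS)^{1/2},\qquad T=(D+S)^{1/2}$$

*satisfy*

$$Q^n\big(|T-g(Q)|>Cx^{1/2}\big)\le e^{-x}\quad\text{for every probability measure } Q \text{ and every } x\ge1, \tag{3.1}$$

$$P_u^N\big(g(U)-g(P_u)\ge cD^{1/2}\big)\ge1-e^{-\lambda D}. \tag{3.2}$$

So $g$ can be estimated from $n$ observations with sub-Gaussian error of order 1, whatever the distribution. Substitution of $U$ almost always errs by order $D^{1/2}$.

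### 3.2. Linear sieves

Let $\mu$ be a probability measure, and let $\mathcal P$ be the set of $\mu$-densities with values in $[1/4,4]$. Let $\Theta$ be any set of densities with values in $[1/2,2]$. For $g$ on $\mathcal P$, let $\bar r_n(g)$ denote $r_n(g,4)$ computed over the model $\mathcal P$.

Let $\mathcal S$ be a $d$-dimensional space of bounded functions containing the constants. Denote by $e_1,\ldots,e_d$ an orthonormal basis and by $\pi$ the orthogonal projection in $L_2(\mu)$. Norms here are those of $L_2(\mu)$ and $L_\infty$.

**Condition C1)** $\|h\|_\infty^2\le Bd\|h\|^2$ for $h\in\mathcal S$.

**Condition C2)** $\|\theta-\pi\theta\|_\infty\le Bn^{-1/2}$ for $\theta\in\Theta$.

Put $\hat p=\sum_j\{N^{-1}\sum_{i\le N}e_j(Y_i)\}e_j$. Let $U_N=\hat p$ if $\hat p\in\mathcal P$, and $U_N=1$ otherwise.

**Theorem 3.** *Assume* C1) *and* C2). *There are constants $K,\Lambda_0$, depending only on $B$, such that if $n\ge K$ and $N\ge K(nd^{1/2}+d^2)$, then for every bounded Borel $g$ on $\mathcal P$ and every $\theta\in\Theta$,*

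$$P_\theta\big(|g(U_N)-g(\theta)|>\Lambda_0\,\bar r_n(g)\big)\le1/5. \tag{3.3}$$

**Remarks**

1. Apply (3.1) with $x$ a small multiple of $D$. A threshold on $T$ then distinguishes $n$ observations from $P_u$ from $n$ independent draws from $U$, with error probabilities exponentially small in $D$. Under B1)–B3), this limits every bootstrap that draws independent observations from a fitted distribution.

2. Theorem 1 gives orders, not sharp constants. The exponent of $\lambda$ in part (iii) is not claimed to be sharp. We obtain the exact order of the cost in observations only where Theorems 2 and 3 meet, and not for every convex model.

## 4. Examples

**Example 1. Bounded densities.** Let $\Theta$ be a convex set of $\mu$-densities with values in $[1/2,2]$, normed by $L_2(\mu)$. Conditions A1) and A2) are immediate.

In particular, let $\Theta^\gamma$ consist of all such densities on $[0,1]$ that have $\ell=\lceil\gamma\rceil-1$ derivatives and satisfy $|\theta^{(\ell)}(y)-\theta^{(\ell)}(z)|\le L|y-z|^{\gamma-\ell}$. Then $\log M(\varepsilon)\asymp\varepsilon^{-1/\gamma}$ for small $\varepsilon$, by Kolmogorov and Tihomirov (1959) and the packing of Example 3. For every $\gamma>0$, the optimal price is therefore of order $1+n^{1/(4\gamma+2)}x^{-1/2}$. It is bounded exactly when $x\gtrsim n^{1/(2\gamma+1)}$.

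**Example 2. Nonparametric regression.** Observe $(X,\theta(X)+\epsilon)$, where $\epsilon$ is standard normal and independent of $X$, and the law of $X$ is known. Let $\Theta$ be any convex, uniformly bounded class, normed by $L_2(P_X)$.

With $\Delta=s(\eta-\theta)(X)$, the likelihood ratio minus 1 is $\exp(\Delta\epsilon-\Delta^2/2)-1$. Its second and fourth moments given $X$ are $O(\Delta^2)$ and $O(\Delta^4)$. Also $H^2=2E(1-e^{-\Delta^2/8})\asymp E\Delta^2$. Hence A1) and A2) hold, and (1.3) applies with no smoothness assumption.

**Example 3. The exact cost for smooth densities.** Let $\gamma\ge1$, and fix a sufficiently large $\Lambda$. Consider the least $N$ for which some $\mathcal P$-valued estimate satisfies (3.3), with $\Lambda$ in place of $\Lambda_0$, for all $g$ and all $\theta\in\Theta^\gamma$. We show that, as $n\to\infty$,

$$N\asymp n^{1+1/(4\gamma)}. \tag{4.1}$$

For sufficiency, take piecewise polynomials of degree $\ell$ on $\lceil n^{1/(2\gamma)}\rceil$ equal cells. Conditions C1) and C2) hold, and $d^2=O(n)$. Theorem 3 applies.

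For necessity, let $P_0$ be uniform. Take a small smooth $\varphi\ne0$ supported in $(0,1)$, with integral zero, and put

$$f_v(y)=h_v(y)=m^{-\gamma}\sum_{j=0}^{m-1}v_j\varphi(my-j),\qquad v\in\{-1,1\}^m.$$

By the Varshamov–Gilbert lemma (Tsybakov (2009), Lemma 2.9), there is a set $V$ with $\log|V|\ge m/12$ whose members differ in at least $m/8$ places. Conditions B1) and B2) hold with $B=2$ and $\sigma\asymp\kappa\asymp m^{-\gamma}$.

Choose $m\asymp n^{1/(2\gamma)}$ so that $D=n\sigma^2$ lies between $D_0$ and $2D_0$, where $D_0$ is a large constant depending on $\Lambda$. Put $\lambda^2=c_0m$ with $c_0$ small. Since $\kappa\lambda^2=O(c_0m^{1-\gamma})$, B3) holds. Theorem 2 then excludes every $N\le\lambda n$, proving (4.1).

Lipschitz densities thus require order $n^{5/4}$ observations. For comparison, estimating $\theta$ itself to within $n^{-1/2}$ requires order $n^{1+1/(2\gamma)}$. Relation (4.1) says that $n^{-1/2}$ is the separation rate $N^{-2\gamma/(4\gamma+1)}$ of Ingster (1987) for goodness-of-fit tests.

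**Example 4. A large model in which substitution is free.** The smallness of $\kappa$ in Theorem 2 cannot be dropped. Let $P_W$ be uniform on a linear subspace $W$ of $\mathbb F_2^d$. The MLE $\hat W$ is the span of the sample.

Given $\hat W=W'$, the sample is distributed as $n$ draws from $P_{W'}$ conditioned to span $W'$. The conditioning event has probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. If $a(T,g,x)<r$, it follows that $P_W(|T-g(\hat W)|>r)\le4e^{-x}$. Consequently

$$P_W\big(|g(\hat W)-g(W)|>2r_n(g,x)\big)\le5e^{-x}\quad\text{for all } g.$$

Yet the hyperplanes have orthonormal $f_v$, namely the nontrivial characters. For large $n$ and $d/n$, they satisfy B1)–B3) with $\sigma=\lambda=\kappa=1$, apart from the requirement $\kappa\le1/K$.

## 5. Proofs

We begin with three lemmas. Throughout, $c$ and $C$ are positive constants that depend at most on $B$ and may change from line to line.

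**Lemma 1.** *Let $\beta\ge1$, let $\mathcal H$ be a finite family of functions with $|h|\le1/\beta$, and let*

$$S=\beta^{-1}\log\sum_{h\in\mathcal H}\exp\Big\{\beta\sum_{i\le n}h(Y_i)\Big\}.$$

*If the $Y_i$ have law $Q$ and $w=n\max_hQh^2$, then $\operatorname{Var}S\le4w$ and, for $x\ge1$,*

$$Q^n\big(|S-ES|>C\{(wx)^{1/2}+x\}\big)\le e^{-x}.$$

**Proof.** Let $S^{(i)}$ be computed without $Y_i$. Then $S-S^{(i)}=\beta^{-1}\log\sum_hp_he^{\beta h(Y_i)}$, with probability weights $p_h$ that depend only on the other observations. By Jensen's inequality, and since $e^a-1\le2|a|$ for $|a|\le1$,

$$|S-S^{(i)}|\le2\sum_hp_h|h(Y_i)|.$$

The $i$th Doob martingale difference of $S$ equals that of $S-S^{(i)}$. It is therefore bounded by 4, and its conditional variance is at most $4w/n$. This gives the variance bound. The inequality of Freedman (1975) gives $Q^n(|S-ES|\ge t)\le2\exp\{-t^2/(8w+8t)\}$, and the tail bound follows.

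**Lemma 2.** *Let $Q_u$, $u\in A$, be finitely many probability measures with $\int(dQ_u/dQ_0)^2dQ_0\le e^b$. Let $0\le l_u\le1$ be functions with $\sum_ul_u\le\delta|A|$ everywhere. Then $|A|^{-1}\sum_uQ_ul_u\le(e^b\delta)^{1/2}$.*

**Proof.** Apply the Cauchy–Schwarz inequality on the product of $Q_0$ and the uniform distribution on $A$, and use $l_u^2\le l_u$.

For $z\in\mathbb R^A$, write

$$\Psi(z)=\beta^{-1}\log\sum_{v\in A}e^{\beta z_v}.$$

This function is convex, and its gradient is the probability vector $p_v(z)\propto e^{\beta z_v}$. The next lemma applies Lindeberg's method to $\Psi$, in the manner of Chatterjee (2005).

**Lemma 3.** *Let $\xi_1,\ldots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^A$, with coordinates bounded by $4\kappa$ and of variance at most $2\sigma^2$. Let $\zeta_1,\ldots,\zeta_n$ be i.i.d. centered Gaussian vectors, with coordinates of variance at most $\sigma^2$. Suppose that the two covariance matrices differ entrywise by at most $\delta$, and that $8\beta\kappa\le1$ and $\beta\sigma\le1$. Then, for every $m\in\mathbb R^A$,*

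$$\Big|E\Psi\Big(m+\sum_i\xi_i\Big)-E\Psi\Big(m+\sum_i\zeta_i\Big)\Big|\le n\beta\delta+Cn\beta^2\sigma^2(\kappa+\sigma).$$

**Proof.** Replace the summands one at a time. Condition on the remaining sum $z$, and put $p=p(z)$. For a vector $\xi$, the first three derivatives of $t\mapsto\Psi(z+t\xi)$ are the mean, $\beta$ times the variance, and $\beta^2$ times the third central moment of the coordinates of $\xi$ under $p(z+t\xi)$.

In the Taylor expansion about $t=0$, the first-order terms have expectation zero. The expected second-order terms differ by at most $\beta\delta$. By Jensen's inequality, the third derivative is bounded in absolute value by

$$8\beta^2\sum_vp_v|\xi_v|^3\exp\Big\{\beta t\Big(\xi_v-\sum_wp_w\xi_w\Big)\Big\}.$$

For the bounded vector and $0\le t\le1$, this has expectation at most $C\beta^2\kappa\sigma^2$. For the Gaussian vector, the Cauchy–Schwarz inequality gives $C\beta^2\sigma^3e^{4\beta^2\sigma^2}$. Summing over the $n$ replacements completes the proof.

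**Proof of Proposition 1.** Let $a(T,g,x)<r$, and suppose first that $Bn\|\eta-\theta\|^2\le x/20$. If $|g(\eta)-g(\theta)|>2r$, the event $E=\{|T-g(\theta)|\le r\}$ has $P_\theta(E)\ge1-e^{-x}$ and $P_\eta(E)\le e^{-x}$. But then

$$P_\theta(E)\le\big[P_\eta(E)\{1+\chi^2(\theta,\eta)\}^n\big]^{1/2}\le e^{-19x/40}<1-e^{-x},$$

a contradiction. For general $\eta$, divide the segment from $\theta$ to $\eta$ into pieces of the above length. Finally let $r\downarrow r_n(g,x)$.

**Proof of Theorem 1.** (i) The argument is standard (cf. Wong and Shen (1995)). Put $\delta=2\varepsilon_n$. For $r\ge\delta$ we have $M(r)\le e^{4D_n}$, so each ball of radius $r$ in $\Theta$ is covered by $e^{4D_n}$ balls of radius $r/2$. A ball of radius $\delta/2$ contains at most one point of $\Theta_n$. Iterating the covering, the number of sieve points within distance $r\ge\delta$ of any $\theta\in\Theta$ is at most

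$$\exp\{4D_n(\log_2(r/\delta)+2)\}\le e^{2n\delta r}.$$

In particular, $\Theta_n$ is finite.

Fix $\theta$, and choose $\theta_0\in\Theta_n$ within distance $\delta$ of it. Let $Z(\eta)=\prod_ip_\eta(Y_i)/p_\theta(Y_i)$ and $y=x+1+Bn\delta^2$. Markov's inequality and A1) give

$$P_\theta(Z(\theta_0)<e^{-y})\le e^{-x-1},\qquad P_\theta(Z(\eta)\ge e^{-y})\le\exp\{y/2-n\|\eta-\theta\|^2/(2B)\}.$$

For $t\ge16B\delta$, sum the second bound over the sieve points in the shells $kt<\|\eta-\theta\|\le(k+1)t$. This yields

$$P_\theta(\|\hat\theta_n-\theta\|>t)\le e^{-x-1}+\sum_{k\ge1}\exp\{y/2-nk^2t^2/(4B)\}.$$

The right side is at most $e^{-x}$ when $nt^2=C(x+D_n)$. Proposition 1 now gives (i).

(iii) We use Theorem 2, whose proof below is independent of this one. Put $\varepsilon=\varepsilon_n/2$, so that $\log M(\varepsilon)\ge n\varepsilon^2$. Choose $\theta_0$ and points $\eta_v$, $v\in V$, within distance $\varepsilon$ of $\theta_0$, with mutual distances exceeding $\varepsilon/2$ and $\log|V|\ge n\varepsilon^2$.

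Let $s=s_0/\lambda^2$, with $s_0$ small. Let $P_0=P_{\theta_0}$, let $P_v$ correspond to $\theta_0+s(\eta_v-\theta_0)$, and put $\sigma=B^{1/2}s\varepsilon$. In $L_2(P_0)$, Conditions A1) and A2) give

$$\|f_v\|\le\sigma,\qquad\|f_v^2\|\le s\sigma,\qquad H(P_v,P_w)\ge\sigma/(2B)\quad(v\ne w).$$

Since $|(1+f)^{1/2}-1-f/2|\le f^2/2$ for $f\ge-1$, we obtain $\|f_v-f_w\|\ge\sigma/B-2s\sigma$.

Let $h_v$ be $f_v1\{|f_v|\le400Bs\}$ minus its $P_0$-mean. Then $\|h_v\|\le\sigma$, $|h_v|\le800Bs$ and $\|f_v-h_v\|\le\sigma/(400B)$. Thus B1) and B2) hold with $2B$ in place of $B$ and $\kappa=800Bs$.

Moreover,

$$\kappa\lambda^2=800Bs_0,\qquad\log|V|\ge\frac{\lambda^4D}{Bs_0^2},\qquad D=\frac{Bs_0^2D_n}{4\lambda^4}.$$

So B3) holds if $s_0$ is small and $D_n/\lambda^4$ is large. The function $g$ of Theorem 2 is bounded and continuous on $\Theta$. It has $r_n(g,x)\le Cx^{1/2}$ by (3.1). Since $1-e^{-\lambda D}>e^{-x}$, (3.2) gives $a(g(U),g,x)\ge cD^{1/2}$. This proves (iii).

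(ii) The price is at least 1. Combine this with (iii) for $\lambda=1$ when $D_n\ge K$.

**Proof of Corollary 1.** For large $n$, the preceding proof gives $g_n$, $T_n$ and a point $\theta_n$. Subtract $g_n(\theta_n)$ from $g_n$ and $T_n$, and truncate both to $[0,cD_n^{1/2}]$. Then (3.1) still holds, $g_n(\theta_n)=0$, and $g_n(U_n)=cD_n^{1/2}$ with $P_{\theta_n}$-probability at least $0.9$.

Each $g_n$ is a Lipschitz function of the mean of a bounded statistic of $n$ observations. Averaging over blocks therefore estimates it from $m$ observations with error $O(m^{-1/2})$, uniformly in $\theta$.

We construct $g=\sum_k\pm b_kg_{n_k}$ inductively. Let $G$ be the sum of the first $k-1$ terms, and choose $C_k\ge1$ with $r_m(G,2)\le C_km^{-1/2}$ for all large $m$. Put $b_k=C_kn_k^{-1/2}$. Take $n_k$ so large that the $k$th term, which is bounded by $cC_k\varepsilon_{n_k}$, is at most $2^{-k}\min_{j<k}b_j$.

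The terms after the $k$th then sum to at most $b_k$ in absolute value. Since $2e^{-2}<e^{-1}$, we get $r_{n_k}(g,1)\le Cb_k$.

Because $\max(|a+b|,|a-b|)\ge|b|$, one choice of the $k$th sign makes the substitution error of the first $k$ terms at least $cb_kD_{n_k}^{1/2}$, with probability at least $0.45>e^{-1}$ under $\theta_{n_k}$. Hence $a(g(U_{n_k}),g,1)\ge b_k(cD_{n_k}^{1/2}-2)$, and the result follows.

**Proof of Theorem 2.** The idea is as follows. Since $U$ cannot identify the true index $u$, it can reproduce a linear function attached to $u$ only by doing the same for a long list of indices. We choose a subfamily in which every long list has almost the full Gaussian free energy. A sample from such a $U$ then has visibly more free energy than a sample from $P_u$.

Put $\beta=512B^2\lambda$. By discarding points, assume that

$$2\beta^2D\le\log|V|\le3\beta^2D.$$

Conditions B1) and B2) imply $\sigma\le2B\kappa$. By taking $K$ large, we may assume that $D$ is as large as we wish in terms of $B$, and that $\kappa\beta^2$, $\beta\sigma$ and $\beta\sigma^2/\kappa$ are as small as we wish.

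*Step 1: a homogeneous subfamily.* Let $X$ be a centered linear Gaussian process on $L_2(P_0)$ with covariance $n\langle\cdot,\cdot\rangle$. Let $\mathcal C$ be the convex hull of the $h_v$. For nonempty $L\subset V$, define

$$\omega(L)=E\,\beta^{-1}\log\sum_{v\in L}e^{\beta X(h_v)},\qquad R(L)=n\min_{h\in\mathcal C}\max_{v\in L}\|h_v-h\|^2.$$

Both are nondecreasing in $L$ and vanish on singletons. Jensen's inequality gives $\omega(L)\le\beta^{-1}\log|L|+\beta D/2$. Taking $h$ to be the projection of 0 on $\mathcal C$ gives $R(L)\le D$.

Let $A$ maximize

$$J(L)=2\beta^{-1}\log|L|-\omega(L)-R(L),$$

and write $\omega=\omega(A)$ and $R=R(A)$. We have $J(V)\ge2\beta D-\beta D/2-D>0$, while $J=0$ on singletons. So $|A|\ge2$, and

$$D/(4B^2)\le R\le D,\qquad0\le\omega\le4\beta D.$$

For nonempty $L\subset A$, maximality gives

$$\{\omega-\omega(L)\}+\{R-R(L)\}\le2\beta^{-1}\log(|A|/|L|).$$

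Both terms on the left are nonnegative, and $\beta R/32\ge4\lambda D$. Therefore

$$\omega(L)\le\omega-\frac R{16}\quad\text{or}\quad R(L)\le\frac{15R}{16}\qquad\Longrightarrow\qquad|L|\le e^{-4\lambda D}|A|. \tag{5.1}$$

Let $\bar h\in\mathcal C$ attain the minimum defining $R$. For $v\in A$, put

$$\phi_v=h_v-\bar h,\qquad\psi_v=\phi_v-\langle\bar h,\phi_v\rangle.$$

Then $P_0\phi_v=0$, $|\phi_v|\le2\kappa$, $n\|\phi_v\|^2\le R$ and $|\langle\bar h,\phi_v\rangle|\le\sigma^2$. Since $P_u\psi_v=\langle f_u-\bar h,\phi_v\rangle$, Condition B2) gives

$$|nP_u\psi_v-n\langle\phi_u,\phi_v\rangle|\le R/100\qquad(u,v\in A). \tag{5.2}$$

Write $\mathbf X=(X(\phi_v))_{v\in A}$. Replacing every $h_v$ by $\phi_v$ does not change $\omega(L)$, because $EX(\bar h)=0$. In particular, $E\Psi(\mathbf X)=\omega$.

*Step 2: the statistics.* Let $\mathcal K$ consist of the functions

$$\pm\phi_v,\qquad\pm\kappa^{-1}(\phi_v\phi_w-\langle\phi_v,\phi_w\rangle),\qquad v,w\in A.$$

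Each $k\in\mathcal K$ satisfies $|k|\le8\kappa$, and $k^2\le8\phi_v^2+8\sigma^2$ for some $v$. For $u\in A$, let $\mathcal H_u$ be the family

$$0;\qquad\psi_v-\frac{\omega+R/2}{n}\ \ (v\in A);\qquad k-40\beta\sigma^2\ \ (k\in\mathcal K);\qquad\frac{7R}{8n}-\psi_u.$$

Let $S_u$ be the statistic of Lemma 1 for this family. It is bounded and nonnegative. Every $h\in\mathcal H_u$ satisfies $|h|\le1/\beta$, and $h^2\le C(\phi_v^2+\sigma^2)$ for some $v$. Also, for every $Q$,

$$nQh\le E_QS_u\qquad(h\in\mathcal H_u). \tag{5.3}$$

Apply (5.3) to the member of $\mathcal H_u$ built from $\phi_v^2$. This gives

$$nQ\phi_v^2\le D+\kappa(40\beta D+E_QS_u)\le2D+E_QS_u.$$

Let $g$ and $T$ be formed from $S_u$ as in the theorem. Lemma 1 applies with $w\le Cg(Q)^2$. With probability at least $1-e^{-x}$, therefore,

$$|T^2-g(Q)^2|\le C\{g(Q)x^{1/2}+x\}.$$

If $x\le g(Q)^2$, divide by $T+g(Q)$. Otherwise use $|T-g(Q)|^2\le|T^2-g(Q)^2|$. In both cases (3.1) follows, for every $u\in A$.

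*Step 3: Gaussian comparison.* Put

$$F=\Psi\Big(\Big(\sum_{i\le n}\psi_v(Y_i)\Big)_{v\in A}\Big),\qquad\Phi(Q)=E\Psi\big(\mathbf X+(nQ\psi_v)_{v\in A}\big).$$

Suppose that

$$Qk\le41\beta\sigma^2\quad\text{for all } k\in\mathcal K. \tag{5.4}$$

Then $Q\phi_v^2\le2\sigma^2$, and

$$|\operatorname{Cov}_Q(\phi_v,\phi_w)-\langle\phi_v,\phi_w\rangle|\le41\beta\kappa\sigma^2+(41\beta\sigma^2)^2\le C\beta\kappa\sigma^2.$$

Lemma 3, with $\xi_i=(\phi_v(Y_i)-Q\phi_v)_v$, shows that (5.4) implies

$$|E_QF-\Phi(Q)|\le C\beta^2\kappa D\le R/100. \tag{5.5}$$

*Step 4: $E_{P_u}S_u$ is small for most $u$.* Fix $v\in A$. Every $u\in A$ with $n\langle\phi_u,\phi_v\rangle>R/4$ satisfies $n\|\phi_u-\phi_v/4\|^2\le15R/16$, and $\bar h+\phi_v/4\in\mathcal C$. By (5.1), such $u$ form a fraction at most $e^{-4\lambda D}$ of $A$. The same is true of those $u$ with $n\|\phi_u\|^2\le15R/16$.

Let $m_u=(n\langle\phi_u,\phi_v\rangle)_{v\in A}$, and define

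$$l_u(z)=\sum_vp_v(z)\,1\{n\langle\phi_u,\phi_v\rangle>R/4\},\qquad q(u)=El_u(\mathbf X+m_u).$$

The likelihood ratio of $\mathbf X+m_u$ to $\mathbf X$ has second moment $\exp(n\|\phi_u\|^2)\le e^D$. By Lemma 2, the average of $q(u)$ over $A$ is at most $e^{-3D/2}$.

Call $u$ *regular* if $q(u)\le1/100$ and $n\|\phi_u\|^2>15R/16$. For large $D$, at least half of $A$ is regular.

Let $u$ be regular. The coordinates of $m_u$ are at most $R$, so convexity of $\Psi$ gives

$$E\Psi(\mathbf X+m_u)\le E\Psi(\mathbf X)+E\langle p(\mathbf X+m_u),m_u\rangle\le\omega+R/4+Rq(u),$$

where the bracket is the Euclidean inner product.

For $k\in\mathcal K$ we have $P_uk=\langle f_u,k\rangle\le2\sigma^2$, so $P_u$ satisfies (5.4). Together with (5.2) and (5.5), this yields

$$E_{P_u}F\le\omega+R/2,\qquad nP_u\psi_u\ge7R/8. \tag{5.6}$$

Next, $P_uk^2\le24\sigma^2$ and $|\mathcal K|\le4e^{6\beta^2D}$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we find that

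$$W=\sum_{k\in\mathcal K}\exp\Big\{\beta\sum_ik(Y_i)-40\beta^2D\Big\}$$

has $E_{P_u}W\le4e^{(6+2+24-40)\beta^2D}\le1$. Splitting $\mathcal H_u$ into its four groups gives

$$S_u\le\log4+(F-\omega-R/2)_++W+\Big(7R/8-\sum_i\psi_u(Y_i)\Big)_+.$$

Under $P_u$, both $F$ and $\sum_i\psi_u(Y_i)$ have variance at most $CD$, the former by Lemma 1. Hence (5.6) gives

$$E_{P_u}S_u\le CD^{1/2}\qquad\text{for regular } u. \tag{5.7}$$

*Step 5: no distribution passes for many $u$.* For an arbitrary probability measure $Q$, let

$$L(Q)=\{u\in A:\ E_QS_u\le R/8\}.$$

Suppose that $L=L(Q)$ is nonempty. By (5.3), $Q$ satisfies (5.4), and $nQ\psi_u\ge3R/4$ for all $u\in L$. Keeping only these indices in the sum defining $\Phi(Q)$ gives

$$\Phi(Q)\ge\omega(L)+3R/4.$$

On the other hand, $S_u\ge F-\omega-R/2$, so $E_QF\le\omega+5R/8$. By (5.5),

$$\omega(L)\le\omega-R/8+R/100\le\omega-R/16.$$

Thus (5.1) shows that $|L(Q)|\le e^{-4\lambda D}|A|$ for every $Q$.

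Apply Lemma 2 to the measures $P_u^N$ and the indicators of $\{u\in L(U)\}$. The second moments of the likelihood ratios are at most $(1+\sigma^2)^N\le e^{\lambda D}$. The average of $P_u^N(u\in L(U))$ over $A$ is therefore at most $e^{-3\lambda D/2}$. So some regular $u$ has

$$P_u^N(u\in L(U))\le2e^{-3\lambda D/2}\le e^{-\lambda D}.$$

Take $S=S_u$. Outside this event, (5.7) gives

$$g(U)-g(P_u)\ge(D+R/8)^{1/2}-(D+CD^{1/2})^{1/2}\ge cD^{1/2}.$$

This is (3.2), and the proof is complete.

**Proof of Theorem 3.** We use the second moment method of Ingster (1987). Write $p=\pi\theta$ and $\Delta=\hat p-p$. Then $\int p\,d\mu=1$, $\int\Delta\,d\mu=0$ and $E_\theta\|\Delta\|^2\le2d/N$. The event $G=\{\|\Delta\|^2\le200d/N\}$ has probability at least $0.99$.

For large $K$, Conditions C1) and C2) give $\|\theta-p\|_\infty\le1/8$ and, on $G$,

$$\|\Delta\|_\infty\le(Bd)^{1/2}\|\Delta\|\le1/8.$$

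Hence $p\ge3/8$ and $p\in\mathcal P$, and $U_N=\hat p$ on $G$.

Let $\nu=E_\theta[1_G\,\hat p^{\otimes n}]$, a subprobability density. With primes denoting an independent copy,

$$\int\frac{\nu^2}{p^{\otimes n}}=E\Big[1_G1_{G'}\Big(1+\int\frac{\Delta\Delta'}{p}\Big)^n\Big]\le E\Big[1_{G'}\exp\Big(n\int\frac{\Delta\Delta'}{p}\Big)\Big].$$

Condition on $\Delta'$, with $G'$ holding, and put $h=\pi(\Delta'/p)$. Then

$$\int\frac{\Delta\Delta'}{p}=N^{-1}\sum_{i\le N}\{h(Y_i)-P_\theta h\},\qquad\|h\|\le3\|\Delta'\|,\qquad\|h\|_\infty\le3/8.$$

As $n\le N$, the inequality $e^a\le1+a+a^2$ for $|a|\le1$ bounds the conditional expectation by

$$\exp(2n^2\|h\|^2/N)\le\exp(3600\,n^2d/N^2)\le1.1.$$

Now let $r>\bar r_n(g)$, and let $T$ have error at most $r$ with probability at least $1-e^{-4}$ throughout $\mathcal P$. By the Cauchy–Schwarz inequality, the event $\{|T-g(p)|>r\}$ has $\nu$-measure at most $(1.1e^{-4})^{1/2}$. Whenever $|g(U_N)-g(p)|>2r$, the same event has probability at least $1-e^{-4}$ under $U_N^{\otimes n}$. Consequently

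$$P_\theta(|g(U_N)-g(p)|>2r)\le0.01+\frac{(1.1e^{-4})^{1/2}}{1-e^{-4}}<\frac15.$$

The model $\mathcal P$ is convex and satisfies A1) with constant 16. Proposition 1 and C2) therefore give $|g(p)-g(\theta)|\le Cr$. Letting $r\downarrow\bar r_n(g)$ proves (3.3).
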